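\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\uvec}{\mathbf{u}}
\newcommand{\vvec}{\mathbf{v}}
\newcommand{\cvec}{\mathbf{c}}
\newcommand{\xvec}{\mathbf{x}}
\newcommand{\pvec}{\mathbf{p}}
\newcommand{\bvec}{\mathbf{b}}
\newcommand{\evec}{\mathbf{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The optimal exponent for minimum impurity splits and $2$-means\\ via connections with satisfiability and cuttings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The best binary split of a nominal attribute with $n$ values and $d\ge3$ classes can be found by enumerating $O(n^{d-1})$ hyperplanes. We show that, for fixed $d$ and every concave impurity measure, a $(1+\epsilon)$-approximate split can be found in time almost linear in $n+\epsilon^{-(d-1)/2}$. The same bound holds for $2$-means in $\R^{d-1}$, and for minimum impurity partitions into $k$ groups the exponent is $((k-1)d-1)/2$.
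For binary splits we prove that the exponents of both the exact and the approximate algorithm are optimal. This is unconditional when the measure is given by an oracle. For Gini, Entropy and unweighted $2$-means it holds unless satisfiability of CNF formulas of unbounded width can be decided exponentially faster than by exhaustive search.
\end{abstract}

\section{Introduction}
A procedure that grows a Decision Tree or a Random Forest must repeatedly divide the values of an attribute into groups, usually two. A group is summarized by the vector $\uvec=(u_1,\ldots,u_d)$ of its numbers of examples in the $d$ classes, and it is charged according to how mixed these classes are. The usual charges are the weighted \emph{Gini} impurity of CART \cite{Breiman84},
$$Gini(\uvec)=\sum_{i=1}^d u_i\left(1-\frac{u_i}{\|\uvec\|_1}\right),$$
and the weighted \emph{Entropy} impurity of C4.5 \cite{Quinlan},
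$$Entr(\uvec)=\sum_{i=1}^d u_i\log\frac{\|\uvec\|_1}{u_i}.$$

With two classes, the best binary split of a nominal attribute is obtained by sorting its $n$ values \cite{Breiman84}. In the known exact methods each further class multiplies the running time by about $n$. Laber and Murtinho \cite{LM18} used a connection with $k$-means to prove that Gini minimization is NP-Complete, and to derive an approximation scheme for a fixed number of groups. Their hard instances have many classes and many groups, so they do not tell us the cost of the task that a tree inducer normally faces: a binary split with few classes.

In this paper we determine the exponent of that cost for every number of classes and every accuracy. With three classes, for example, a $(1+\epsilon)$-approximation takes time close to $n+1/\epsilon$, while a truly subquadratic exact algorithm would give a faster algorithm for satisfiability.

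\section{Impurity minimization with a fixed number of classes}
An \emph{impurity measure} is a concave function $I:\R^d_{\ge0}\to\R_{\ge0}$ with $I(\lambda\uvec)=\lambda I(\uvec)$ for $\lambda\ge0$. Such a function is superadditive, and hence non-decreasing in every coordinate. The input of the $k$-ary Partition with Minimum Weighted Impurity Problem ({\em $k$-PMWIP}) is a collection $V$ of $n\ge2$ non-zero vectors in $\Z^d_{\ge0}$. We look for a partition ${\cal P}=(V_1,\ldots,V_k)$ of $V$, with empty groups allowed, that minimizes
\begin{equation}\label{goal1}
I({\cal P})=\sum_{j=1}^k I\bigg(\sum_{\vvec\in V_j}\vvec\bigg).
\end{equation}
A partition with $k=2$ is a \emph{split}. Following \cite{LM18}, we also consider the non-negative goal
\begin{equation}\label{goal2}
I({\cal P})-\sum_{\vvec\in V}I(\vvec).
\end{equation}
Any approximation ratio for (\ref{goal2}) carries over to (\ref{goal1}).

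Write $w(\uvec)=u_1+\dots+u_d$, let $W=\sum_{\vvec\in V}w(\vvec)$ be the number of examples, and let $|\cdot|$ be the Euclidean norm. Since $Gini(\vvec)=w(\vvec)-|\vvec|^2/w(\vvec)$, goal (\ref{goal2}) for Gini equals the weighted $k$-means cost \cite{Chou91,LM18}
\begin{equation}\label{kmeans}
\sum_{j=1}^k\sum_{\vvec\in V_j}w(\vvec)\left|\frac{\vvec}{w(\vvec)}-\cvec_j\right|^2,
\qquad\text{where }\ \cvec_j=\frac{\sum_{\vvec\in V_j}\vvec}{\sum_{\vvec\in V_j}w(\vvec)}.
\end{equation}
Throughout, $k\ge2$ and $d\ge3$ are constants, $m=d-1$ and $0<\epsilon\le1/2$. The letter $\alpha$ denotes an arbitrarily small positive constant. Our algorithms are charged one unit per arithmetic operation, comparison or evaluation of $I$.

Some optimal partition is induced by hyperplanes \cite{Chou91,BDKN92,CHH99}. This leaves $O(n^{(k-1)d-1})$ candidates, and for $k=2$ they can be examined in $O(n^{d-1})$ time \cite{EOS86}. Bai, Fomin and Xu \cite{BFX26} recently proved that $2$-means is W[1]-hard in the dimension, and that an exponent $\Omega(kd)$ is needed for $k$-means under a hypothesis on Clique. Similar results for zonotopes are discussed in \cite{FGHS}. These bounds have an unspecified constant in the exponent, and they allow a near-linear algorithm for three classes.

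As for approximation, Gini admits a $3$-approximation for goal (\ref{goal1}) with unrestricted $k$ and $d$ \cite{CL18}, and the scheme of \cite{LM18} is exponential in $1/\epsilon$. In $\R^m$, Inaba, Katoh and Imai \cite{IKI94} approximate $2$-means in randomized time $O(n\epsilon^{-m})$, and Matou\v{s}ek \cite{Mat00} approximates $k$-means in time $O(n\epsilon^{-2k^2m}\log^kn)$. General methods for low-rank concave minimization \cite{DY08,MS13} apply to any impurity measure. They solve one linear problem, at cost $\Theta(n)$, for each point of a grid of spacing about $\epsilon$.

We establish the following results.
\begin{itemize}
\item[R1] For Gini, Entropy and every other smooth measure with non-degenerate curvature, a polynomial improvement on the time $\min\{n,\epsilon^{-1/2}\}^{d-1}$ for {\em $2$-PMWIP} gives an exponential improvement for CNF satisfiability. This holds even for distinct vectors of equal $\ell_1$ norm, and for unweighted $2$-means in $\R^{d-1}$ (Theorem \ref{thm:sat}).
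\item[R2] If the measure is given by an oracle, then $\Omega(\min\{n,\epsilon^{-1/2}\}^{d-1})$ evaluations are necessary, with no complexity assumption (Theorem \ref{thm:oracle}).
\item[R3] For every impurity measure, {\em $k$-PMWIP} has a deterministic $(1+\epsilon)$-approximation for goal (\ref{goal1}) that runs in time $(n+\epsilon^{-((k-1)d-1)/2})^{1+\alpha}\log^{O(1)}W$. For Gini and $k=2$ the same holds for goal (\ref{goal2}) (Theorems \ref{thm:alg} and \ref{thm:gini}).
\end{itemize}
Thus, for $\epsilon=n^{-2\gamma}$ and $W$ polynomial in $n$, the optimal exponent of $n$ for a binary split is
$$\max\big\{1,\ (d-1)\min\{\gamma,1\}\big\}.$$
We do not prove that the exponent in R3 is optimal when $k\ge3$.

For a specific measure the lower bound is conditional, and the condition deserves a comment. A subexponential algorithm for satisfiability of formulas of \emph{fixed} width was announced in October 2026 (see \cite[Section 1.2]{BFX26}). If correct, it refutes the Exponential Time Hypothesis and the bounded-width form of its strong version. We therefore reduce from formulas of unbounded width with $\nu$ variables and up to $2^{\sqrt\nu}$ clauses. We know of no $O(2^{(1-\eta)\nu})$ time algorithm for them with constant $\eta>0$.

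\section{Connections between impurity minimization and satisfiability}
Call $I$ \emph{regular} if there is a closed ball $U$ in the relative interior of the probability simplex with two properties. First, the restriction of $I$ to the simplex is $C^\infty$ near $U$ and has negative definite Hessian there. Second, $I$ and each of its partial derivatives can be evaluated at rational points of $U$ in time polynomial in the input length and the number of bits requested. Both Gini and Entropy are regular.

The reduction has two steps. We turn a formula into periodic constraints on a point $z\in\R^m$. We then build an instance in which $z$ is the tilt of the separating hyperplane, and each violated constraint causes a small loss. Call $a\in\Z^m$ \emph{admissible} if $a_1\ge1$ and $|a_i|\le2a_1$ for all $i$.

\begin{lemma}\label{lem:crt}
There are integers $N=2^{\nu/m+o(\nu)}$ and $B=2^{\Theta(\nu^{5/6})}$ for which the following holds. A CNF formula with $\nu$ variables and at most $2^{\sqrt\nu}$ clauses can be transformed in $2^{o(\nu)}$ time into $2^{o(\nu)}$ systems. Each system has at most $B/2$ constraints $(a_j,S_j)$, where $a_j$ is admissible, $\|a_j\|_1\le B$, and $S_j\subseteq\Z$ is non-empty and periodic with period at most $B$. Moreover:
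\begin{itemize}
\item[(a)] if the formula is satisfiable, then some system has a point $z\in\{0,\ldots,N\}^m$ with $\ip{a_j}{z}\in S_j$ for all $j$;
\item[(b)] otherwise, for every system and every $z\in\R^m$ there is $j$ with $\mathrm{dist}(\ip{a_j}{z},S_j)\ge1/(4B)$.
\end{itemize}
\end{lemma}
\begin{proof}
Remove tautologies and repeated literals, and let $q=\lceil\nu^{2/3}\rceil$. While some clause has more than $q$ literals, branch: either keep only its first $q$ literals, or set these $q$ literals to false. A path of this process has at most $2^{\sqrt\nu}$ steps of the first kind and $\nu/q$ of the second. We obtain at most $(2^{\sqrt\nu}+\nu+1)^{\nu/q}=2^{O(\nu^{5/6})}$ formulas of width at most $q$, one of which is satisfiable if and only if the input is. Discard those with an empty clause. Each of the others gives a system as follows.

Divide the variables into blocks of at most $b=\lceil\nu^{1/6}\rceil$ variables, using $\lceil\nu/b\rceil$ blocks. Give each block $\beta$ its own prime $p_\beta\in(2^b,2^{b+1})$ and a coordinate $i(\beta)\in\{1,\ldots,m\}$, using the coordinates as evenly as possible. A point $z\in\Z^m$ encodes the assignment that gives block $\beta$ the lowest bits of $z_{i(\beta)}\bmod p_\beta$. By the Chinese Remainder Theorem, every assignment is encoded by a point of $\{0,\ldots,N\}^m$, where $N=2^{\nu/m+O(\nu^{5/6})}$.

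For a clause, let $P\le2^{(b+1)q}$ be the product of the primes of the blocks that it meets. Choose $a$ with $P\le a_1<2P$ and $0\le a_i<P$ for $i>1$ so that, for each of these blocks, $a\equiv\evec_{i(\beta)}\pmod{p_\beta}$. Then $\ip{a}{z}\bmod P$ determines the values of the variables of the clause. Let $S$ consist of the integers whose residue makes the clause true, and add $(a,S)$ to the system. Add also $(\evec_1,\Z)$ and $(\evec_1+\evec_i,\Z)$ for $i>1$. The size bounds and (a) follow.

For (b), suppose that all distances are below $1/(4B)$. The last $m$ constraints give $z'\in\Z^m$ with $\|z-z'\|_\infty<1/(2B)$. Each integer $\ip{a_j}{z'}$ is then at distance less than $1$ from $S_j$, so it belongs to $S_j$. Hence $z'$ encodes a satisfying assignment.
\end{proof}

We claim no novelty for the ideas in this lemma. The branching is Schuler's \cite{Schuler}, and encoding assignments by residues goes back to Stockmeyer and Meyer \cite{SM73}. See \cite{SXY26} for Chinese remaindering in geometric lower bounds, and \cite{Fischer} for other recent work on the fine-grained hardness of geometric problems.

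The main step is the next lemma. Its difficulty is that all points have the same weight, and we can afford only slightly more than $N$ of them. We therefore cannot use very heavy points to make the objective nearly quadratic. Instead we cancel its Taylor expansion to a high order. For a multiset $X$ of probability vectors, let $opt(X)$ be the minimum impurity of a split of $X$, divided by the size of $X$.

\begin{lemma}\label{lem:geometry}
Let $I$ be regular and let $\tau>0$ be rational. There is a constant $I^*$ such that, for large $\nu$, each system of Lemma \ref{lem:crt} yields a multiset $X$ of $n=N^{1+\tau+o(1)}$ points in a fixed ball interior to $U$ with the following properties, where $\Gamma=4B^6/n^2$.
\begin{itemize}
\item If the system has a point as in (a), then $opt(X)\le I^*+o(\Gamma)$.
\item If the system is as in (b), then $opt(X)\ge I^*+\Gamma/130$.
\end{itemize}
The points and $I^*$ can be computed to any inverse polynomial accuracy in time $n^{1+o(1)}$.
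\end{lemma}
\begin{proof}
\emph{Coordinates.}
Shrinking $U$, assume that its center $\xvec_0$ is rational. Take rational points $\pvec_1\neq\pvec_2$ of $U$ with midpoint $\xvec_0$ at a small distance $\Delta$, and define
$$\Phi(\uvec)=-I(\uvec)-I(\xvec_0-\uvec),\qquad \uvec_0=\pvec_1/2,\qquad I^*=-\Phi(\uvec_0)=\frac{I(\pvec_1)+I(\pvec_2)}{2}.$$
The points of $X$ will sum to $n\xvec_0$. So a split whose first group has sum $n\uvec$ will have impurity $-n\Phi(\uvec)$. The function $\Phi$ is convex.

Let $\ell=\nabla\Phi(\uvec_0)=\nabla I(\pvec_2)-\nabla I(\pvec_1)$, seen as a linear functional. Euler's identity and strict concavity give $\ell(\pvec_1)>0>\ell(\pvec_2)$. By homogeneity, $\xvec$ is in the kernel of $\nabla^2I(\xvec)$. Hence $-\nabla^2I(\xvec)[\uvec]=\Theta(|\uvec-w(\uvec)\xvec|^2)$ uniformly for $\xvec\in U$, and the quadratic form $Q=\nabla^2\Phi(\uvec_0)=-2\nabla^2I(\pvec_1)-2\nabla^2I(\pvec_2)$ satisfies
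\begin{equation}\label{eq:Q}
Q[\uvec]=\Theta\big(|\uvec-w(\uvec)\xvec_0|^2+w(\uvec)^2\Delta^2\big),
\end{equation}
with constants independent of $\Delta$.

The kernel of $\ell$ contains a point of the segment $\pvec_1\pvec_2$, at which $w=1$ and $Q=O(\Delta^2)$. Choose a $Q$-orthonormal basis $\bvec_1,\ldots,\bvec_m$ of this kernel with $w(\bvec_1)=\sigma>0$ and $w(\bvec_i)=0$ for $i>1$. As $\sigma$ is the maximum of $w/\sqrt Q$ on the kernel, $\sigma=\Omega(1/\Delta)$. For admissible $a$ let
$$\xvec_a=\frac{1}{\sigma a_1}\sum_{i=1}^m a_i\bvec_i .$$
Then $w(\xvec_a)=1$ and $Q[\xvec_a]=O(\Delta^2)$, so $|\xvec_a-\xvec_0|=O(\Delta)$ by (\ref{eq:Q}). Fix $\Delta$ so small that $\pvec_1$, $\pvec_2$ and all $\xvec_a$ are within half the radius of $U$ from $\xvec_0$. From now on constants may depend on $\Delta$ and $\tau$.

Put $\bvec_0=(\pvec_1-\pvec_2)/\ell(\pvec_1-\pvec_2)$, so that $w(\bvec_0)=0$. Give the point $\uvec=\uvec_0+\sum_{i=1}^my_i\bvec_i+h\bvec_0$ the coordinates $(y,h)$, and associate with it the affine function $\Lambda_\uvec(\theta)=\ip{\theta}{y}+h$ of $\theta\in\R^m$. We have $\partial\Phi/\partial h=1$ at $\uvec_0$. By the implicit function and mean value theorems there is a smooth function $f(y)=|y|^2/2+O(|y|^3)$ such that, near $\uvec_0$,
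\begin{equation}\label{eq:level}
\Phi(\uvec)-\Phi(\uvec_0)=c(\uvec)\,(h+f(y))\qquad\text{with }1/2\le c(\uvec)\le2 .
\end{equation}
Near the origin $f$ is convex and $\nabla f$ is invertible. Its Legendre transform, defined by $f^*(\nabla f(y))=\ip{\nabla f(y)}{y}-f(y)$, is smooth and equals $|\theta|^2/2+O(|\theta|^3)$. For small $R$ and $|y|\le R/2$ we have $|\nabla f(y)|\le R$, and so
\begin{equation}\label{eq:dual}
h+f(y)=\max_{|\theta|\le R}\big(\Lambda_\uvec(\theta)-f^*(\theta)\big).
\end{equation}

\medskip\noindent\emph{Dividing $f^*$ among the constraints.}
Let $K=\lceil2/\tau\rceil+2$ and ${\cal A}=\{K\}\times\{-2K,\ldots,2K\}^{m-1}$. Add the constraints $(a,\Z)$, $a\in{\cal A}$, to the system. This preserves (a) and (b), and there are at most $B$ constraints in all. We need two facts about ${\cal A}$.

First, for $e\le K$ the powers $\ip{a}{\theta}^e$, $a\in{\cal A}$, span the homogeneous polynomials of degree $e$. Indeed, a linear functional that annihilates them gives a polynomial in $a_2,\ldots,a_m$ of degree at most $e$ that vanishes on the whole grid. Its coefficients, which are non-zero multiples of the values of the functional on the monomials, must all be zero.

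Second, $|\theta|^2$ is a combination of the squares $\ip{a}{\theta}^2$, $a\in{\cal A}$, with all coefficients positive. Indeed, their average is $K^2\theta_1^2+\frac{2K(2K+1)}{3}\sum_{i>1}\theta_i^2$, and it suffices to increase the coefficient of $a=(K,0,\ldots,0)$ and rescale.

For each original constraint put $g_j(t)=t^2/(2B^4)$. The sum of the forms $g_j(\ip{a_j}{\theta})$ over these constraints has coefficients $O(1/B)$. Subtract it from the degree $K$ Taylor polynomial of $f^*$. By the two facts, the result is a sum of terms $g_j(\ip{a_j}{\theta})$ over the new constraints, where the polynomials $g_j$ have bounded coefficients and a quadratic coefficient bounded below by a positive constant. Altogether,
\begin{equation}\label{eq:ridge}
f^*(\theta)=\sum_jg_j(\ip{a_j}{\theta})+O(|\theta|^{K+1}),\qquad g_j(0)=g_j'(0)=0,\qquad B^{-4}\le g_j''\le O(1),
\end{equation}
where the last bounds hold on a fixed interval around $0$. All arguments of $g_j$ below are $o(1)$.

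\medskip\noindent\emph{The points.}
Set
$$\delta=\frac1{\lceil N^{1+\tau}\rceil},\qquad n=\frac{2B^6}{\delta},\qquad R=B^4N\delta=N^{-\tau+o(1)},\qquad \omega_j=\frac{1}{n\sigma a_{j,1}}=O\Big(\frac{\delta}{B^6}\Big).$$
Then $\Gamma=\delta^2/B^6$, and $R^{K+1}\le N^{-2-3\tau+o(1)}=o(\Gamma)$. Let $S_j'=S_j\cap[-BN,BN]$, which is non-empty. For $s\in S_j'$ choose an integer $\kappa_{j,s}$ with $|\omega_j\kappa_{j,s}-g_j'(\delta s)|\le\omega_j$, and define the approximate tangent
$$L_{j,s}(t)=g_j(\delta s)+\omega_j\kappa_{j,s}(t-\delta s).$$
By (\ref{eq:ridge}), $g_j(t)-L_{j,s}(t)\ge(t-\delta s)^2/(2B^4)-\omega_j|t-\delta s|$. Consequently,
\begin{equation}\label{eq:gap}
g_j(t)-L_{j,s}(t)\ \ge\
\begin{cases}
-O(\Gamma/B^2)&\text{always},\\
\Gamma/64&\text{if }|t-\delta s|\ge\delta/(4B).
\end{cases}
\end{equation}
Let $s<s'$ be consecutive in $S_j'$. By (\ref{eq:gap}), $L_{j,s'}-L_{j,s}$ is negative at $\delta s$ and positive at $\delta s'$. So $\kappa_{j,s'}>\kappa_{j,s}$, and the two lines meet at some $t\in(\delta s,\delta s')$. Put into $X$ exactly $\kappa_{j,s'}-\kappa_{j,s}$ copies of
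$$\xvec=\xvec_{a_j}-\frac{t}{\sigma a_{j,1}}\,\bvec_0 .$$
We call these the \emph{constraint points}. Adding $\xvec/n$ to $\uvec$ adds $\omega_j(\ip{a_j}{\theta}-t)$ to $\Lambda_\uvec(\theta)$, so all these copies together add $(L_{j,s'}-L_{j,s})(\ip{a_j}{\theta})$. The number of constraint points is $\sum_jO(BN\delta/\omega_j)=O(nR/B)$.

Let $s_j=\min S_j'$. Define $\uvec_1$ by $\Lambda_{\uvec_1}(\theta)=\sum_jL_{j,s_j}(\ip{a_j}{\theta})$. Its coordinates are $O(R/B)$, and $n\,w(\uvec_1)=n/2+\sum_j\kappa_{j,s_j}$ is an integer. Define $\uvec_2$ so that $n\uvec_1$, $n\uvec_2$ and the constraint points sum to $n\xvec_0$. Then $n\,w(\uvec_2)$ is also an integer. For $i=1,2$, put into $X$ exactly $n\,w(\uvec_i)$ copies of the \emph{anchor} $\uvec_i/w(\uvec_i)=\pvec_i+o(1)$. Now $X$ has $n$ points with sum $n\xvec_0$, all within $2/3$ of the radius of $U$ from $\xvec_0$.

The construction uses finitely many fixed reals, which are algebraic expressions in the derivatives of $I$ at $\pvec_1$ and $\pvec_2$. All divisors are at least $n^{-O(1)}$, and the choice of $\kappa_{j,s}$ tolerates a rounding error. Thus $O(\log n)$ bits of precision suffice, and the time is $n^{1+o(1)}$.

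\medskip\noindent\emph{The optimal split.}
By convexity of $\Phi$, some optimal split keeps the copies of each anchor together. A split with both anchors in one group has impurity at least $n(I(\xvec_0)-o(1))$. A split that separates them has impurity $n(I^*+o(1))$, and $I^*<I(\xvec_0)$. So we may assume that the first group consists of the copies of the first anchor and a set $Y$ of constraint points. Let $n\uvec_Y$ be its sum. The coordinates of $\uvec_Y$ are $O(R/B)$, so (\ref{eq:level}) and (\ref{eq:dual}) apply.

For fixed $\theta$, the value $\Lambda_{\uvec_Y}(\theta)$ is largest when $Y$ consists of the points with $t<\ip{a_j}{\theta}$. The meeting points of consecutive lines increase with $s$, so this largest value is $\sum_j\max_sL_{j,s}(\ip{a_j}{\theta})$. By (\ref{eq:dual}) and (\ref{eq:ridge}), the maximum of $h+f(y)$ over all $Y$ is therefore
$$\Psi=-\min_{|\theta|\le R}\ \sum_j\ \min_{s\in S_j'}\,(g_j-L_{j,s})(\ip{a_j}{\theta})\ +\ o(\Gamma).$$
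In case (a), take $\theta=\delta z$ and $s=\ip{a_j}{z}$. Every term vanishes, so $\Psi\ge-o(\Gamma)$. In case (b), apply the hypothesis to $z=\theta/\delta$. By (\ref{eq:gap}) one term is at least $\Gamma/64$ and the others sum to at least $-O(\Gamma/B)$, so $\Psi\le-\Gamma/65$. Both claims now follow from (\ref{eq:level}).
\end{proof}

The two lemmas give R1.

\begin{theorem}\label{thm:sat}
Let $I$ be regular, let $\gamma\in(0,1]$ be rational and let $1\le\xi<\gamma(d-1)$. Suppose that {\em $2$-PMWIP} has an $O(n^\xi)$ time $(1+n^{-2\gamma})$-approximation for goal (\ref{goal1}) on instances with $n$ distinct vectors, all of $\ell_1$ norm $n^4$. Then, for some $\eta>0$, satisfiability of CNF formulas with $\nu$ variables and at most $2^{\sqrt\nu}$ clauses of arbitrary width can be decided in $O(2^{(1-\eta)\nu})$ time.

The same conclusion follows from such an algorithm for unweighted $2$-means on $n$ distinct points of $\{0,\ldots,n^4\}^{d-1}$. In particular, it follows from an exact algorithm for either problem with exponent smaller than $d-1$.
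\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:geometry} to each system of Lemma \ref{lem:crt}. Replicate all points of $X$ equally often, so that their number $\tilde n$ is between $n^{1/\gamma}$ and $2n^{1/\gamma}$. By convexity of $\Phi$ this does not change $opt(X)$. Round each point to a probability vector whose entries are multiples of $\tilde n^{-3}$, multiply it by $\tilde n^4$, and add $i(\evec_1-\evec_2)$ to the $i$th vector, for $0\le i<\tilde n$. The vectors have $\ell_1$ norm $\tilde n^4$, and their first coordinates differ modulo $\tilde n$.

Since $I$ is Lipschitz on $U$, the impurity per example of every split has changed by $O(\tilde n^{-3})$. The approximation algorithm adds an error of $O(\tilde n^{-2\gamma})$ per example. Both errors are $O(n^{-2})=o(\Gamma)$. So the formula is satisfiable if and only if, for some system, the returned split has impurity per example below $I^*+\Gamma/260$. The total time is
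$$2^{o(\nu)}\,\tilde n^{\xi}=2^{(1+\tau)\xi\nu/(\gamma m)+o(\nu)},$$
and we choose $\tau$ with $(1+\tau)\xi<\gamma m$.

For $2$-means, use the regular measure $I(\uvec)=\sum_{i<d}u_i(1-u_i/w(\uvec))$. On vectors of equal $\ell_1$ norm, the calculation behind (\ref{kmeans}) shows that its goal (\ref{goal2}) is proportional to the $2$-means cost of the vectors with their last coordinate deleted.
\end{proof}

When the measure is known only through evaluations, we can hide the point $z$ in the measure instead of the data. This gives R2.

\begin{theorem}\label{thm:oracle}
Consider a randomized algorithm that accesses the impurity measure by evaluations and, for every measure and every instance with at most $n$ vectors, finds a $(1+\epsilon)$-approximate split for goal (\ref{goal1}) with probability at least $1/2$. It makes $\Omega(\min\{n,\epsilon^{-1/2}\}^{d-1})$ evaluations in the worst case.
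\end{theorem}
\begin{proof}
Let $K$ be the largest even integer with $mK+1\le n$ and $\epsilon\le1/(40m^2K^2)$. We may assume that $K$ is large. Put $\eta=1/(mK^2)$. The instance consists of $\vvec_0=2mK^2\evec_d$ and the vectors $\vvec_{ij}=2K\evec_i+(2j-1)\evec_d$ for $1\le i\le m$ and $1\le j\le K$. Thus $W=5mK^2$.

For $z\in Z=\{K/2,\ldots,K\}^m$ let $\ell_z(\uvec)=\frac1K\sum_{i\le m}z_iu_i-u_d$. Since $\ell_z(\vvec_{ij})=2(z_i-j)+1$, the maximum of $\ell_z$ over all subset sums is $|z|^2$. It is negative on every subset that contains $\vvec_0$. Define
$$I_0(\uvec)=\frac{8w(\uvec)}{K^2}-\max\Big\{0,\ \max_{y\in Z}\frac{\ell_y(\uvec)}{|y|^2}\Big\},\qquad
I_z(\uvec)=\min\Big\{I_0(\uvec),\ \frac{8w(\uvec)}{K^2}-(1+\eta)\frac{\ell_z(\uvec)}{|z|^2}\Big\}.$$
These are minima of linear functions that are non-negative on $\R^d_{\ge0}$, so they are impurity measures. Under $I_0$ every split costs at least $40m-1$, while the optimum under $I_z$ is $40m-1-\eta$. As $\epsilon\le\eta/(40m)$, a successful output for $I_z$ has a group whose sum satisfies $I_z(\uvec)\ne I_0(\uvec)$.

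We claim that any $\uvec\in\R^d_{\ge0}$ satisfies $I_z(\uvec)\ne I_0(\uvec)$ for at most $2^m$ points $z$. For such a $z$ we have $\lambda=\max_y\ell_y(\uvec)/|y|^2>0$ and $(1+\eta)\ell_z(\uvec)>\lambda|z|^2$. The function $\psi(y)=|y|^2-\ell_y(\uvec)/\lambda$ has minimum $0$ on $Z$, and $\psi(z)<\eta|z|^2\le1$. It is a sum of monic quadratics, one in each coordinate. So each quadratic, evaluated at $z_i$, exceeds its minimum over $\{K/2,\ldots,K\}$ by less than $1$. Its second difference is $2$, so this leaves at most two values of $z_i$, proving the claim.

Fix the random bits, and run the algorithm on $I_0$ for at most $q$ evaluations. For all but $(q+2)2^m$ points $z$, its run on $I_z$ is identical and does not succeed within $q$ evaluations. Averaging over $z\in Z$ gives $q=\Omega(K^m)$.
\end{proof}

\section{Connections between impurity minimization and cuttings}
To obtain R3 we solve a whole family of linear problems at once. Fix linear maps $A_1,\ldots,A_k:\R^d\to\R^{M+1}$, where $M\ge m$ is a constant, and an $M$-dimensional simplex $T\subset\R^{M+1}$. An \emph{item} is a pair $(\vvec,J)$, with $\vvec\in\R^d$ and a non-empty set of \emph{options} $J\subseteq\{1,\ldots,k\}$. For $\theta\in T$, option $j$ costs $\ip{\theta}{A_j\vvec}$. An \emph{assignment} selects one option for each item, and $opt_\theta$ is the least total cost of an assignment. The \emph{spread} of an item is
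$$\max_{\theta\in T}\ \max_{i,j\in J}\ \ip{\theta}{(A_i-A_j)\vvec}.$$
It bounds the loss caused by selecting a wrong option. We write $\mu$ for the total spread of the items.

We will alternate two operations. One merges items, and the other subdivides $T$. Each gains the \emph{square} of its resolution, because only a small part of the items is affected and each affected item is nearly indifferent between its options. They rely on two known results in fixed dimension.

\begin{itemize}
\item \emph{Partition Theorem} \cite{Mat92}. Given $n$ points in $\R^m$ and an integer $2\le t<n$, one can partition them in $O(n^{1+\alpha})$ time into parts of size in $[t,2t)$, each enclosed in a relatively open simplex, so that every hyperplane crosses $O((n/t)^{1-1/m})$ of the simplices. Here crossing means meeting without containing.
\item \emph{Cutting Theorem} (\cite{Chazelle}; see \cite{Mat92} for weights). Given $n$ weighted hyperplanes in $\R^M$ and $r\le n$, one can cover $\R^M$ in $O(nr^{M-1})$ time by $O(r^M)$ possibly unbounded simplices, so that the hyperplanes meeting the interior of any one of them have at most a $1/r$ fraction of the weight.
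\end{itemize}

\begin{lemma}\label{lem:merge}
Let $0<\delta\le1/2$. In $O(n^{1+\alpha}\log(1/\delta))$ time one can divide $n$ items into $O(\delta^{-m/2}\log^2(n/\delta))$ bundles, each with a common set of options, so that replacing every bundle by its sum increases $opt_\theta$ by at most $\delta\mu$ for every $\theta\in T$. The total spread does not increase.
\end{lemma}
\begin{proof}
Treat each set $J$ separately. Let $G$ consist of the $O(1)$ functionals $\vvec\mapsto\ip{\theta}{(A_i-A_j)\vvec}$, where $\theta$ is a vertex of $T$ and $i,j\in J$. The spread is the seminorm $\|\vvec\|=\max_{g\in G}g(\vvec)$, which proves the last assertion.

Put the items with $\|\vvec\|\le\delta\mu/n$ into one bundle, at a loss of at most $\delta\mu$. Sort the others into $O(\log(n/\delta))$ buckets according to $\lfloor\log_2\|\vvec\|\rfloor$ and to a functional $g_0\in G$ that attains $\|\vvec\|$. Let $s=\lceil\delta^{-m/2}\rceil$, and consider a bucket with $n_0$ items whose spreads lie in $[\omega,2\omega)$. If $n_0<2s$, make each item a bundle.

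Otherwise apply the Partition Theorem, with $t=\lfloor n_0/s\rfloor$, to the points $\vvec/\|\vvec\|$ of the $m$-dimensional affine space $g_0=1$. There are $\Theta(s)$ parts. For any linear functional $g$ and any level $c$, only $O(s\sqrt\delta)$ parts have both a point with $g\le c$ and a point with $g>c$. Integrate this bound over $c\in[-1,1]$ and sum over $g\in G$. It follows that the diameters of the parts, measured by $\|\cdot\|$, sum to $O(s\sqrt\delta)$. So the half of the parts with the smallest diameters, rounded up, have diameter $O(\sqrt\delta)$. Make these parts bundles. They hold at least a third of the items, and we repeat on the rest. There are $O(\log n)$ rounds.

To bound the loss in a round, fix $\theta\in T$. In each bundle pick an item $\vvec_0$, and give the whole bundle an option $j$ that is best for $\vvec_0$. An item $\vvec$ with best option $i$ loses $g(\vvec)$, where $g=\ip{\theta}{(A_j-A_i)\,\cdot\,}$. We have $|g|\le\|\cdot\|$ and $g(\vvec_0)\le0$. If $g(\vvec)>0$, then the bundle is one of $O(s\sqrt\delta)$ bundles for this pair $(i,j)$, and the diameter bound gives $g(\vvec)=O(\omega\sqrt\delta)$. The loss in the round is thus
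$$O(s\sqrt\delta)\cdot2t\cdot O(\omega\sqrt\delta)=O(\delta n_0\omega).$$
Since $n_0$ decreases geometrically, all rounds and buckets together lose $O(\delta\mu)$. Dividing $\delta$ by a constant completes the proof.
\end{proof}

Parts with both small diameter and small crossing number were used by Matou\v{s}ek \cite{Mat96} to approximate zonoids by zonotopes, and the proof above borrows that idea.

\begin{lemma}\label{lem:cut}
Let $r\ge2$ be an integer. In $O((n+r)r^M)$ time one can cover $T$ by $O(r^M)$ simplices $T'\subseteq T$ of dimension $M$ and, for each of them, delete options so that $opt_\theta$ is unchanged for $\theta\in T'$ and the total spread with respect to $T'$ is at most $\mu/r^2$.
\end{lemma}
\begin{proof}
Assume $\mu>0$, and work in the affine hull of $T$. For each item and each pair of its options, take the set where the two costs are equal, if it is a hyperplane, and weight it by the spread of the item. Add, with weight $\mu/r$ each, the $O(r)$ hyperplanes on which a barycentric coordinate of $T$ belongs to $\{0,1/r,\ldots,1\}$. The total weight is $O(\mu)$. Apply the Cutting Theorem, intersect the simplices with $T$, and triangulate each full-dimensional intersection into $O(1)$ pieces.

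The interior of a piece $T'$ meets only $O(1)$ of the added hyperplanes, so each barycentric coordinate varies by $O(1/r)$ on $T'$. Hence an affine function bounded in absolute value by $\omega$ on $T$ varies by $O(\omega/r)$ on $T'$.

For each item, repeatedly delete an option if another remaining option is at least as cheap throughout $T'$. If one option remains, the new spread is zero. Otherwise the difference between the costs of any two remaining options takes both signs on $T'$. The spread of the item has then been multiplied by $O(1/r)$, and one of its hyperplanes meets the interior of $T'$. The old spreads of such items sum to $O(\mu/r)$, so the new total is $O(\mu/r^2)$. Finally, replace $r$ by a constant multiple of $r$.
\end{proof}

\begin{lemma}\label{lem:list}
In $O((n+\epsilon^{-M/2})^{1+\alpha})$ time one can compute a list of $O(\epsilon^{-M/2})$ assignments that contains, for every $\theta\in T$, one of cost at most $opt_\theta+\epsilon\mu$. Each assignment is stored through the $k$ sums of the vectors that receive each option, and any single one can be written out within the same time bound.
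\end{lemma}
\begin{proof}
Let $L$ be a large constant and $r=\lceil\epsilon^{-1/(2L)}\rceil$. We build a tree whose root holds $T$ and the given items. A node at depth $l$ is processed as follows.
\begin{enumerate}
\item If $l=L$, add an arbitrary assignment of its items to the list and stop.
\item Merge its items by Lemma \ref{lem:merge}, with $\delta=r^{-2(L-l)}$.
\item Apply Lemma \ref{lem:cut} to the merged items, and create a child for each simplex.
\end{enumerate}
By induction, the total spread at a node of depth $l$ is at most $\mu r^{-2l}$. Given $\theta$, follow a path of simplices that contain it. Each execution of Step 1 or 2 loses at most $\mu r^{-2L}\le\epsilon\mu$, and Step 3 loses nothing. Undoing the merges along the path gives an assignment of the original items with the same sums, and with cost at most $opt_\theta+(L+1)\epsilon\mu$.

There are $O(r^{lM})$ nodes at depth $l$, and hence $O(r^{LM})=O(\epsilon^{-M/2})$ leaves. Since $m\le M$, a node has $O(r^{(L-l)M}\log^2(n/\epsilon))$ items after Step 2. So the nodes at any positive depth receive $O(\epsilon^{-(1+1/L)M/2}\log^2(n/\epsilon))$ items in total. The same expression bounds the cost of Step 3 over a whole level. The time bound follows by taking $L$ large and using Lemma \ref{lem:merge} with a smaller $\alpha$. To conclude, divide $\epsilon$ by $L+1$.
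\end{proof}

The size of the list is the classical bound for approximating a convex body in $\R^{M+1}$ by a polytope \cite{Dudley,BI75}. Arya, da Fonseca and Mount \cite{AFM18} nearly attain it in running time for a Minkowski sum of two polytopes. Lemma \ref{lem:list} does so for the sums of $n$ segments or simplices that arise here. It remains to turn its additive error into a relative one.

\begin{theorem}\label{thm:alg}
Let $M=(k-1)d-1$. Given $V$, one can compute in $O((n+\epsilon^{-M/2})^{1+\alpha}\log^{M+1}W)$ time a list of $O(\epsilon^{-M/2}\log^{M+1}(W/\epsilon))$ partitions that contains, for every impurity measure, a $(1+\epsilon)$-approximate solution of {\em $k$-PMWIP} for goal (\ref{goal1}). For a given measure, such a solution is found within the same time.
\end{theorem}
\begin{proof}
Represent a partition by the sums $(\uvec_1,\ldots,\uvec_k)$ of its groups. For $\lambda=(\lambda_1,\ldots,\lambda_k)\in\R^{kd}_{\ge0}$, its \emph{$\lambda$-cost} is $\sum_j\ip{\lambda_j}{\uvec_j}$. We will build a list that contains a partition of $(1+\epsilon)$-approximate $\lambda$-cost for every $\lambda$.

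This is enough. Let $C$ be the convex hull of the list plus $\R^{kd}_{\ge0}$, and let $\uvec^*$ represent an optimal partition for $I$. Then $(1+\epsilon)\uvec^*\in C$, since a separating hyperplane would give a vector $\lambda\ge0$ for which the list fails. So some convex combination of the list is at most $(1+\epsilon)\uvec^*$ in every coordinate. As $I$ is concave, non-decreasing and homogeneous, some member of the list has impurity at most $1+\epsilon$ times the optimum.

We next restrict $\lambda$. For each class $c$, subtract $\min_j\lambda_{j,c}$ from all $\lambda_{j,c}$. This lowers all costs by the same non-negative amount. So we may assume that one prescribed entry per class is zero, and try the $k^d$ prescriptions. Call the other $M+1$ entries \emph{free}.

Scale $\lambda$ so that the minimum cost is $1$ or, if that minimum is $0$, so that all positive entries are at least $4$. Obtain $\lambda'$ by moving each free entry to the nearest point of $[\epsilon/W,4]$. The minimum $\lambda'$-cost is at most $1+\epsilon$. A $(1+\epsilon)$-approximate partition for $\lambda'$ thus has $\lambda'$-cost at most $(1+\epsilon)^2<4$. By integrality, it has $u_{j,c}=0$ wherever $\lambda'_{j,c}=4$. Its $\lambda$-cost is therefore at most $(1+\epsilon)^2$ in the first case and $0$ in the second. After dividing $\epsilon$ by $3$, it suffices to treat vectors $\lambda$ with free entries in $[\epsilon/W,4]$.

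Cover these vectors by $O(\log^{M+1}(W/\epsilon))$ boxes $\omega\le\lambda\le2\omega$. For a box, give $\vvec$ the options
$$J=\big\{j:\ \ip{\omega_j}{\vvec}\le2\min_i\ip{\omega_i}{\vvec}\big\}.$$
This set contains a cheapest group for $\vvec$, for every $\lambda$ in the box. Index $\R^{M+1}$ by the free entries. Let $A_j\vvec$ have value $\omega_{j,c}v_c$ at each free entry $(j,c)$ of group $j$, and zero elsewhere. Apply Lemma \ref{lem:list} to the standard simplex $T$ with accuracy $\epsilon/(4M+4)$.

For $\lambda$ in the box, let $\theta\in[1,2]^{M+1}$ consist of the ratios $\lambda_{j,c}/\omega_{j,c}$. Then $\ip{\theta}{A_j\vvec}=\ip{\lambda_j}{\vvec}$ and $\theta/\|\theta\|_1\in T$. The spread of $\vvec$ is at most $\max_{j\in J}\ip{\omega_j}{\vvec}\le2\min_i\ip{\lambda_i}{\vvec}$, so $\mu$ is at most twice the minimum $\lambda$-cost. The error $\|\theta\|_1\epsilon\mu/(4M+4)$ is thus at most $\epsilon$ times that minimum. The union of the lists of all boxes is the required list.
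\end{proof}

The passage from linear costs to concave ones in this proof is the usual argument for approximate convex Pareto sets \cite{DY08,MS13}. For the stronger goal (\ref{goal2}) we use the connection (\ref{kmeans}) with $k$-means instead.

\begin{theorem}\label{thm:gini}
For the Gini impurity, {\em $2$-PMWIP} has a deterministic $(1+\epsilon)$-approximation for goal (\ref{goal2}) that runs in $O((n+\epsilon^{-(d-1)/2})^{1+\alpha}\log W)$ time. The same holds for $2$-means on $n\le W$ points of $\{0,\ldots,W\}^{d-1}$.
\end{theorem}
\begin{proof}
Write $\xvec=\vvec/w(\vvec)$, let $\bar\xvec=\sum_{\vvec\in V}\vvec/W$, and let $OPT$ be the minimum of (\ref{kmeans}). If all points $\xvec$ coincide, every split is optimal. Otherwise an optimal split has centroids $\cvec_1\ne\cvec_2$. Their coordinates have denominators at most $W$, so $W^{-2}\le|\cvec_1-\cvec_2|\le\sqrt2$. The point $\bar\xvec$ lies on the segment between them.

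Guess a power of two $\rho$ with $\rho\le|\cvec_1-\cvec_2|<2\rho$. From a grid of $O(1)$ points around $\bar\xvec$, guess $\cvec_1',\cvec_2'$ with $|\cvec_j'-\cvec_j|\le\rho/10$. There are $O(\log W)$ guesses. For each of them, give $\vvec$ the single option $j$ if $|\xvec-\cvec_j'|\le\rho/4$, breaking ties arbitrarily, and both options if there is no such $j$. Define the linear maps
$$A_1\vvec=\big(\rho^2w(\vvec),\ \rho(v_1-w(\vvec)\bar x_1),\ \ldots,\ \rho(v_m-w(\vvec)\bar x_m)\big),\qquad A_2=0 .$$
Apply Lemma \ref{lem:list}, with $M=m$, to each facet of the $\ell_1$ unit ball. Return the best split in all the lists.

Consider the correct guess. A point with the single option $j$ is within $0.35\rho$ of $\cvec_j$, so $\cvec_j$ is its nearest centroid. A point with both options is at distance $D\ge0.15\rho$ from $\{\cvec_1,\cvec_2\}$, and $|\xvec-\bar\xvec|\le D+2\rho$. Its spread is at most $\|A_1\vvec\|_\infty=O(w(\vvec)D^2)$. Hence $\mu=O(OPT)$. Moreover,
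$$w(\vvec)\big(|\xvec-\cvec_1|^2-|\xvec-\cvec_2|^2\big)
=w(\vvec)\big(|\cvec_1-\bar\xvec|^2-|\cvec_2-\bar\xvec|^2\big)+2\ip{\cvec_2-\cvec_1}{\vvec-w(\vvec)\bar\xvec}.$$
The coordinates of $\vvec-w(\vvec)\bar\xvec$ sum to zero, so the right side is $\ip{\theta}{A_1\vvec}$ for a fixed $\theta\ne0$ with $\|\theta\|_1=O(1)$. One of the lists therefore contains a split whose cost, measured from $\cvec_1$ and $\cvec_2$, is at most $(1+O(\epsilon))OPT$. Measuring from its own centroids can only lower the cost. It remains to divide $\epsilon$ by a constant.

For $2$-means, represent a point $\xvec$ by the item $(1,\xvec)$, use unit weights, and put $A_1(1,\xvec)=(\rho^2,\rho(\xvec-\bar\xvec))$. The distance between the centroids is now between $W^{-2}$ and $\sqrt dW$, and the rest of the proof is unchanged.
\end{proof}

\end{document}
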